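# A multiplicative UCB strategy for finite Markov decision processes with unbounded nonnegative rewards

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study episodic reinforcement learning in a finite Markov decision process with $D$ state-action pairs, whose rewards are nonnegative, unbounded and of unknown scale. The learner knows a lower bound $a_0$ on the form factor (squared mean over variance) of the return of one optimal policy. It also knows a bound on the expected length of an episode, which enters only through logarithms. We give a strategy with multiplicative indexes whose regret after $n$ episodes is $\tilde O(\mu_*(\sqrt{Dn/a_0}+D))$, where $\mu_*$ is the optimal value. Other policies may have returns of infinite variance, the process may have cycles, and no term is quadratic in the number of states. In terms of $D$, $n$ and $a_0$, this is minimax optimal up to logarithms whenever it improves on the trivial bound $n\mu_*$.

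**Keywords:** Reinforcement learning, scale-free strategies, variance-dependent regret, heavy tails

## 1. Introduction

We study reinforcement learning with nonnegative rewards of unknown magnitude. Define the *form factor* of a nonnegative random variable $G$ as

$$a=\frac{\mathbb E[G]^2}{\operatorname{Var}(G)}.$$

This number has no unit, and it is the form parameter when $G$ follows a Gamma law. Extending Jouini and Moy (2012), Geist (2015) showed that a lower bound on it is all the prior knowledge needed for logarithmic regret in a Gamma bandit. His index is a sample mean times a scaling factor, and it exploits the lightness of the left tail. He asked whether such indexes are useful for other distributions.

We show that they are, as far as worst-case regret is concerned, in every finite Markov decision process (MDP) with nonnegative rewards and episodes of bounded expected length. Moreover, only one form factor matters, that of the return of an optimal policy. If it is known to be at least $a_0$, our strategy has regret

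$$\tilde O\Big(\mu_*\sqrt{Dn/a_0}+\mu_*D\Big)$$

over $n$ episodes, where $D$ is the number of state-action pairs and $\mu_*$ is the unknown optimal value. When $a_0$ is tight, $\mu_*/\sqrt{a_0}$ is the standard deviation of the optimal return. We also determine, up to logarithms, the price of a wrong guess of $a_0$.

The variance-dependent bounds that we know of for MDPs assume bounded rewards. They involve a variance maximized over all actions or policies, or accumulated along the learner's trajectory (Zanette and Brunskill, 2019; Zhou et al., 2023; Zhang et al., 2024; Zamir et al., 2026). Results for heavy tails bound a moment of every reward (Bubeck et al., 2013; Zhuang and Sui, 2021). The closest guarantee involving the best choice alone is that of Wei and Luo (2018), for bandits with bounded losses and a tuned learning rate.

Cycles raise a second difficulty. With $S$ states and $A$ actions, bounds that are logarithmic in the episode length usually contain $S^2A$ times the range of the returns (Zhang et al., 2021; Tarbouriech et al., 2021). This term is of lower order for bounded rewards. Here the effective range grows like $\sqrt n$, so it would dominate. Zhang et al. (2024) removed it for layered MDPs, using the independence of the layers. We remove it for MDPs with a terminal state and arbitrary cycles, by discarding data at random times.

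## 2. MUCVI($\lambda$)

An MDP has a set $\mathcal S$ of $S$ states and an additional terminal state $\bot$. Write $\mathcal X(s)$ for the nonempty set of state-action pairs available at $s$, and $D$ for the total number of pairs. Playing the pair $x$ produces a reward and a next state $(r,s')$, drawn independently of the past from an unknown law $\nu_x$ on $[0,\infty)\times(\mathcal S\cup\{\bot\})$. Rewards have finite means.

An episode starts at $s_0$ and ends at $\bot$, and its *return* is the sum of its rewards. We assume that a number $H\ge1$ is known such that, from any state and however actions are chosen, the expected time to reach $\bot$ is at most $H$. This covers:

- bandits, with $S=1$;
- finite-horizon problems, with time included in the state;
- discounted problems, with termination probability $1-\gamma$ at each step.

A *policy* $\pi$ selects a pair $\pi(s)\in\mathcal X(s)$ for each state. Write $G_\pi$ for its return, and $\mu_\pi$ and $a_\pi$ for the mean and form factor of $G_\pi$ from $s_0$, with $a_\pi=\infty$ for a deterministic return. An optimal policy exists (Bertsekas and Tsitsiklis, 1991), and we write $\mu_*$ for its value. If $G_1,\dots,G_n$ are the returns obtained by the learner, its regret is

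$$R_n=n\mu_*-\mathbb E\Big[\sum_{k=1}^nG_k\Big].$$

The strategy takes as input $n$, a confidence level $\delta\in(0,1]$ and a parameter $\lambda\in(0,1/8]$. Set

$$T=\lceil 7nDH/\delta\rceil,\qquad \ell=\ln T.$$

Each pair $x$ has a *batch* of $N_x$ past transitions and a *buffer*, both initially empty. Let $\mathcal U$ be the set of functions $U:\mathcal S\to[1/2,1]$, extended by $U(\bot)=1$. For $\eta\ge0$ and $U\in\mathcal U$, define the index

$$I_\eta(x,U)=\max\Bigg\{\frac12,\ \Big(1-\frac{8\ell}{N_x}\Big)_+\ \frac1{N_x}\sum_{(r,s')\text{ in the batch of }x}e^{-\eta r}U(s')\Bigg\},$$

with value $1/2$ if $N_x=0$. It is an optimistic estimate of a Laplace transform of the return, so small indexes are the attractive ones. Let $U_\eta\in\mathcal U$ solve

$$U(s)=\min_{x\in\mathcal X(s)}I_\eta(x,U),\qquad s\in\mathcal S. \tag{1}$$

The right-hand side is monotone in $U$ and is a contraction for the supremum norm. Hence $U_\eta$ exists, is unique and is the limit of value iteration. It is continuous and nonincreasing in $\eta$.

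Steps are numbered consecutively across episodes. At step $t$, in state $s_t$, MUCVI($\lambda$) (multiplicative upper confidence value iteration) proceeds as follows.

1. Let $\eta_t$ be the smallest $\eta\ge0$ such that $U_\eta(s_0)\le e^{-\lambda}$, or $0$ if there is none. Let $U_t=U_{\eta_t}$.
2. Play $x_t\in\operatorname{argmin}_{x\in\mathcal X(s_t)}I_{\eta_t}(x,U_t)$. Add the observed transition $(r_t,s'_t)$ to the buffer of $x_t$.
3. With probability $p_t=1/(4N_{x_t}+1)$, *renew* $x_t$: discard its batch, make its buffer the new batch, and start an empty buffer.

The quantities $\eta_t$ and $U_t$ change only after a renewal. Multiplying all rewards by a positive constant divides $\eta_t$ by that constant and changes no decision.

## 3. Regret

The main result compares the rewards actually collected with the value of any policy. Throughout, $C$ is a numerical constant. We have not optimized it, and $C=16000$ works.

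**Theorem 1 (Regret bound for MUCVI($\lambda$))** *In the setting of Section 2, let $\pi$ be any policy whose return has positive mean and finite variance. With probability at least $1-\delta$,*

$$n\mu_\pi-\sum_{k=1}^nG_k\le\mu_\pi\Big(\frac{8n\lambda}{a_\pi}+\frac{CD\ell^2}{\lambda}\Big). \tag{2}$$

*In particular, suppose that some optimal policy has form factor at least $a_0\in(0,\infty]$. Then the choices $\delta=1/n$ and $\lambda=\min\{1/8,\ \ell\sqrt{a_0D/n}\}$ give*

$$R_n\le 9C\mu_*\Big(\ell\sqrt{\frac{Dn}{a_0}}+D\ell^2\Big).$$

The proof needs four lemmas. The first places a sample mean between two power means, with deviations of order $1/N$ rather than $1/\sqrt N$. The variance is absorbed in the gap between these means, and we will pay for this gap only along the policy $\pi$.

**Lemma 2 (A sample mean between two power means)** *Let $Y$ take values in $[0,1]$, and write $g=\mathbb E[\sqrt Y]^2$ and $q=\mathbb E[Y^2]^{1/2}$. Then*

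$$\mathbb E\big[e^{(g-Y)/2}\big]\le1\qquad\text{and}\qquad\mathbb E\big[e^{Y-q}\big]\le1.$$

*Consequently, the mean $\hat Y$ of $N$ independent copies satisfies, for all $y>0$,*

$$P(\hat Y<g-2y/N)\le e^{-y}\qquad\text{and}\qquad P(\hat Y>q+y/N)\le e^{-y}.$$

**Proof** The functions $z\mapsto e^{-z^2/2}$ and $z\mapsto e^{\sqrt z}$ are concave on $[0,1]$. Apply Jensen's inequality to the first with $z=\sqrt Y$ and to the second with $z=Y^2$. The tail bounds follow from independence and Markov's inequality. ■

For the analysis, we let the strategy continue after episode $n$. For each pair $x$, we draw in advance an i.i.d. sequence $(r_{x,j},s'_{x,j})_{j\ge1}$ with law $\nu_x$, and an independent sequence of uniform variables for the renewal decisions. The $j$-th visit to $x$ uses the $j$-th term of each sequence. The successive batches of $x$ are then consecutive disjoint intervals of indices.

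We will use Ville's inequality: a nonnegative supermartingale started at $1$ ever exceeds $T$ with probability at most $1/T$. Note also that $n,D\le T$ and $\ell\ge\ln7$.

**Lemma 3 (Optimism)** *Fix a policy $\pi$ and $\bar\eta>0$. With $\mathbb E_s$ the expectation for an episode started at $s$, define*

$$u(s)=\mathbb E_s\big[\max\{1/4,\ e^{-2\bar\eta G_\pi}\}\big]^{1/2}.$$

*With probability at least $1-1/T$, we have $U_{\bar\eta}\le u$ at every step $t\le T$.*

**Proof** We have $u\in\mathcal U$. Fix $s$ and let $Y=e^{-\bar\eta r}u(s')$ with $(r,s')\sim\nu_{\pi(s)}$. By the Markov property,

$$\mathbb E[Y^2]=\mathbb E_s\big[\max\{e^{-2\bar\eta r}/4,\ e^{-2\bar\eta G_\pi}\}\big]\le u(s)^2.$$

Apply Lemma 2 with $y=4\ell$ to each of the at most $T$ states and each of the at most $T^2$ intervals of $\{1,\dots,T\}$. With probability at least $1-1/T$, all the corresponding sample means satisfy

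$$\hat Y\le u(s)+\frac{4\ell}N\le u(s)\Big(1+\frac{8\ell}N\Big).$$

On this event, $I_{\bar\eta}(\pi(s),u)\le u(s)$ for every $s$. By monotonicity, value iteration started at $u$ decreases, and its limit is $U_{\bar\eta}$. ■

**Lemma 4 (Number of renewals)** *With probability at least $1-1/T$, the first $T$ steps contain at most $23D\ell$ renewals.*

**Proof** Fix a pair and let $N^{(k)}$ be its batch size after $k$ renewals. These sizes are determined by the uniform variables of that pair. We have $N^{(1)}=1$, and given $N^{(k)}=N$, the next size is geometric with parameter $1/(4N+1)$. It has the law of

$$\big\lceil E/\ln(1+\tfrac1{4N})\big\rceil\ge4NE,$$

where $E$ is standard exponential. Since $\mathbb E[(4E)^{-1/2}]=\sqrt\pi/2\le8/9$, induction gives $\mathbb E[(N^{(k)})^{-1/2}]\le(8/9)^{k-1}$. For $k=1+\lceil22\ell\rceil$, we get

$$P(N^{(k)}\le T)\le\sqrt T\,(8/9)^{k-1}\le T^{-2}.$$

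If $N^{(k)}>T$, the pair is renewed at most $k-1\le23\ell$ times in $T$ steps. A union bound over the pairs concludes. ■

It remains to control how much $U_t$ overfits the batches from which it is computed. For a pair $x$, an interval $B$ of indices, $\eta\ge0$ and $U\in\mathcal U$, define

$$g(x,\eta,U)=\mathbb E_{\nu_x}\Big[\sqrt{e^{-\eta r}U(s')}\Big]^2,$$

$$\Lambda(x,B,\eta,U)=\Big(\sum_{j\in B}\big(g(x,\eta,U)-e^{-\eta r_{x,j}}U(s'_{x,j})\big)\Big)_+.$$

For fixed arguments and $y>0$, Lemma 2 gives

$$P(\Lambda>2y)\le e^{-y}\qquad\text{and}\qquad\mathbb E[e^{\Lambda/2}]\le2. \tag{3}$$

Write $g_t$ and $\Lambda_t$ for these quantities at $x_t$, $\eta_t$, $U_t$ and the batch that $x_t$ holds at the beginning of step $t$.

A union bound over $\mathcal U$ only bounds $\Lambda_t$ by a multiple of $S\ell$, which would lead to the term $S^2A$. The next lemma shows that $\Lambda_t$ behaves on average like $\ell$. Given $\bar\eta>0$, call step $t$ *regular* if $t\le T$, $\eta_t\le\bar\eta$, and all earlier rewards are at most $n/\bar\eta$.

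**Lemma 5 (Total overfitting)** *Fix $\bar\eta>0$. With probability at least $1-4/T$, the conclusion of Lemma 4 holds and, for every $m$ such that steps $1,\dots,m$ are regular,*

$$\sum_{t=1}^mp_t(\Lambda_t+8\ell)\le1584\,D\ell^2.$$

**Proof** We first bound the sum of $\Lambda_t$ over the renewal steps, and then transfer this bound to all steps.

*Step 1: rounding.* Let $Q=4T^3$. The grid for $\eta$ consists of the multiples of $\bar\eta/Q$ in $[0,\bar\eta]$. The grid for values consists of the multiples of $1/Q$ in $[1/2,1]$. Suppose that $|B|\le T$, that the rewards in $B$ are at most $n/\bar\eta$, and that

$$0\le\eta-\eta'\le\bar\eta/Q,\qquad\|U-U'\|_\infty\le T^2/Q.$$

Each transition in $B$ then satisfies $e^{-\eta'r}U'(s')\le e^{-\eta r}U(s')+2T^2/Q$. Moreover, $\eta'\le\eta$ and $U\le(1+2T^2/Q)U'$, so $g(x,\eta,U)\le g(x,\eta',U')+2T^2/Q$. Therefore

$$\Lambda(x,B,\eta,U)\le\Lambda(x,B,\eta',U')+1. \tag{4}$$

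*Step 2: scripts.* A *script* of length $M$ is a deterministic sequence $(x^k,N^k,\eta^k,z^k)_{1\le k\le M}$. Here $x^k$ is a pair, $N^k\in\{1,\dots,T\}$, and $\eta^k$ and $z^k$ belong to the two grids. Each entry has at most $J=25T^8$ possible values.

The script describes a sequence of renewals starting from empty batches, in which the $k$-th renewal gives $x^k$ its next $N^k$ indices. It thus determines the interval held by each pair just before the $k$-th renewal. Let $B^k$ be the interval that $x^k$ discards at this renewal.

Let $U^k$ solve (1) for the intervals held just before the $k$-th renewal and for $\eta=\eta^k$, with one change: the index of $x^k$ is replaced by the constant $z^k$. The modified operator is still a contraction. Put $\Lambda^k=\Lambda(x^k,B^k,\eta^k,U^k)$.

The samples of $x^k$ indexed by $B^k$ do not enter $U^k$, because the index of $x^k$ has been frozen. They do not enter any $\Lambda^j$ with $j>k$ either, because they have been discarded by then. We may therefore integrate over the samples in $B^1$, then over those in $B^2$, and so on, applying (3) each time with all other samples fixed. This gives

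$$\mathbb E\Big[\exp\Big(\frac12\sum_{k=1}^M\Lambda^k\Big)\Big]\le2^M.$$

By Markov's inequality, the bound

$$\sum_{k=1}^M\Lambda^k\le2M\ln(4J)+2\ell\le24M\ell \tag{5}$$

fails with probability at most $(2J)^{-M}/T$. Summing over scripts and over $M\ge1$, it holds for all scripts with probability at least $1-1/T$.

*Step 3: the actual renewals.* Let $\xi_t$ be the indicator of a renewal at step $t$. Suppose that steps $1,\dots,m$ are regular and contain $M$ renewals. We build a script by recording, at each renewal step $t$:

- the pair $x_t$ and its new batch size;
- the number $\eta_t$, rounded down to its grid;
- the number $z_t=I_{\eta_t}(x_t,U_t)$, rounded to its grid.

Suppose that $t$ is the $k$-th renewal step. The function $U_t$ is the fixed point of the operator with parameter $\eta_t$ in which the index of $x_t$ is frozen at $z_t$. All stored rewards are at most $n/\bar\eta$, so rounding changes this operator by at most $T/Q$. Its contraction modulus is at most $1-1/T$, since all batches have size at most $T$. Hence $\|U_t-U^k\|_\infty\le T^2/Q$. By (4) and (5),

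$$\sum_{t=1}^m\xi_t\Lambda_t\le24M\ell+M\le25M\ell. \tag{6}$$

*Step 4: all steps.* We first need a crude bound on each term. Apply the first inequality of (3) to every pair, every interval of $\{1,\dots,T\}$, and every grid point $(\eta,U)$. There are at most $T^3(Q+1)^{S+1}$ cases, and $\ln(Q+1)\le4\ell$. Using (4), with probability at least $1-1/T$, every regular step satisfies

$$\Lambda_t\le8\ell+8(S+1)\ell+1\le25D\ell.$$

Let $\Gamma=33D\ell$ and $Z_t=\min\{\Lambda_t+8\ell,\Gamma\}$. On the preceding event, $Z_t=\Lambda_t+8\ell$ at all regular steps.

Both $Z_t$ and $p_t$ are determined before $\xi_t$ is drawn. Since $1-e^{-y}\ge y/2$ on $[0,1]$,

$$\mathbb E\big[e^{-\xi_tZ_t/\Gamma}\mid\text{past}\big]=1-p_t\big(1-e^{-Z_t/\Gamma}\big)\le e^{-p_tZ_t/(2\Gamma)}.$$

By Ville's inequality, with probability at least $1-1/T$ and for all $m$,

$$\sum_{t=1}^mp_tZ_t\le2\sum_{t=1}^m\xi_tZ_t+2\Gamma\ell.$$

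If steps $1,\dots,m$ are regular, then (6) and Lemma 4 bound the right-hand side by $66M\ell+66D\ell^2\le1584D\ell^2$. We have used four events, each of probability at least $1-1/T$. ■

We now combine the lemmas.

**Proof** [Theorem 1] Write $\mu=\mu_\pi$ and $a=a_\pi$. If $\lambda>a/8$, then (2) holds because rewards are nonnegative. Otherwise, the intermediate value theorem gives $\theta\in[\lambda,2\lambda]$ such that

$$\theta-2\theta^2/a=\lambda.$$

Set $\bar\eta=\theta/\mu$. Since $\theta\le1/4$, every $z\ge0$ satisfies

$$\max\{1/4,e^{-2z}\}\le e^{-2\theta}\big(1-2(z-\theta)+4(z-\theta)^2\big).$$

Indeed, the bound on $e^{-2z}$ is Taylor's formula with $2e^{2\theta}\le4$, and the right-hand side is at least $\frac34e^{-1/2}>\frac14$. Take $z=\bar\eta G_\pi$, which has mean $\theta$ and variance $\theta^2/a$. The function $u$ of Lemma 3 then satisfies

$$u(s_0)^2\le e^{-2\theta}(1+4\theta^2/a)\le e^{-2\lambda}. \tag{7}$$

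Let $\tau$ be the total number of steps in the $n$ episodes. Since $\mathbb E[\tau]\le nH$, we have $\tau\le T$ with probability at least $1-\delta/7$.

Let $Y_t=e^{-\eta_tr_t}U_t(s'_t)$. By the definition of $g_t$, the product $\prod_{t\le m}\sqrt{Y_t/g_t}$ is a martingale in $m$. With probability at least $1-1/T$, Ville's inequality gives

$$\sum_{t=1}^\tau\ln\frac{Y_t}{g_t}\le2\ell. \tag{8}$$

These two events and those of Lemmas 3 and 5 hold together with probability at least $1-\delta/7-6/T\ge1-\delta$. We show that they imply

$$\bar\eta\sum_{k=1}^nG_k\ge n\lambda-CD\ell^2. \tag{9}$$

This is clear if some reward in the $n$ episodes exceeds $n/\bar\eta$, so assume that none does. By Lemma 3 and (7), $U_{\bar\eta}(s_0)\le e^{-\lambda}$ at every step $t\le\tau$. Hence $\eta_t\le\bar\eta$ and $U_t(s_0)\le e^{-\lambda}$, and steps $1,\dots,\tau$ are regular. We sum over these steps the identity

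$$\eta_tr_t=\ln\frac{U_t(s'_t)}{U_t(s_t)}-\ln\frac{g_t}{U_t(s_t)}-\ln\frac{Y_t}{g_t}. \tag{10}$$

The first term telescopes within each episode, except at renewals, each of which costs at most $\ln2$. An episode starts with $U_t(s_0)\le e^{-\lambda}$ and ends with $U_t(\bot)=1$. Therefore

$$\sum_{t=1}^\tau\ln\frac{U_t(s'_t)}{U_t(s_t)}\ge n\lambda-23D\ell. \tag{11}$$

For the second term, suppose first that $N=N_{x_t}\ge1$, and let $\hat Y$ be the sample mean in the index of $x_t$. Then

$$U_t(s_t)=I_{\eta_t}(x_t,U_t)\ge\hat Y-\frac{8\ell}N\ge g_t-\frac{\Lambda_t+8\ell}N.$$

Using $U_t(s_t)\ge1/2$ and $p_t\ge1/(5N)$, we obtain

$$\ln\frac{g_t}{U_t(s_t)}\le\frac{g_t-U_t(s_t)}{U_t(s_t)}\le10\,p_t(\Lambda_t+8\ell).$$

The same bound holds if $N=0$, since then $p_t=1$ and $g_t/U_t(s_t)\le2$. By Lemma 5, these terms sum to at most $15840D\ell^2$. Together with (8), (10), (11) and $\eta_t\le\bar\eta$, this proves (9).

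Finally, $\lambda/\theta=1-2\theta/a\ge1-4\lambda/a$ and $\theta\ge\lambda$. Dividing (9) by $\bar\eta$ gives

$$\sum_{k=1}^nG_k\ge\mu\Big(n-\frac{4n\lambda}a-\frac{CD\ell^2}\lambda\Big),$$

which implies (2). For the second claim, take $\pi$ optimal and substitute the value of $\lambda$. The failure event contributes at most $\delta n\mu_*=\mu_*$ to $R_n$. ■

If a scale is known, $\eta$ can be fixed in advance. The initial states may then be arbitrary, and even the optimal return may have infinite variance.

**Theorem 6 (Known scale)** *In the setting of Section 2, let episode $k$ start at a state $s_0^k$ that may depend on the past. Let $\epsilon\in(0,1]$ and $\kappa>0$ be known, and let $\pi$ be a policy with $\mathbb E_s[G_\pi^{1+\epsilon}]\le\kappa^{1+\epsilon}$ for every possible initial state $s$. Run the strategy with the constant choice*

$$\eta_t=\bar\eta=\kappa^{-1}(D\ell^2/n)^{1/(1+\epsilon)}.$$

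*With probability at least $1-\delta$,*

$$\sum_{k=1}^n\big(\mathbb E_{s_0^k}[G_\pi]-G_k\big)\le(C+1)\,\kappa\,n^{\frac1{1+\epsilon}}(D\ell^2)^{\frac\epsilon{1+\epsilon}}.$$

**Proof** Lemmas 3 to 5 do not use the initial states or the particular rule defining $\eta_t$. By Lemma 3, episode $k$ starts with $U_t(s_0^k)\le u(s_0^k)$. The proof of (9) thus applies with $n\lambda$ replaced by $\sum_k\ln(1/u(s_0^k))$, which is also at most $n$.

For $z\ge0$, we have

$$\max\{1/4,e^{-2z}\}\le1-2z+2z^{1+\epsilon}.$$

Indeed, the right-hand side is at least $1$ if $z\ge1$, and at least $1-2z+2z^2$ if $z\le1$. Hence, for every possible initial state $s$,

$$\ln\frac1{u(s)}\ge\frac{1-u(s)^2}2\ge\bar\eta\,\mathbb E_s[G_\pi]-(\bar\eta\kappa)^{1+\epsilon}.$$

The sum in the statement is therefore at most $n\bar\eta^\epsilon\kappa^{1+\epsilon}+CD\ell^2/\bar\eta$, which is the announced bound. ■

**Remark 7 (Origin of the ingredients)** Exponential Bellman equations come from risk-sensitive control (Howard and Matheson, 1972; Fei et al., 2021). Here, risk aversion is only a tool for a risk-neutral objective. Bonuses of order $1/N$ appear in Kolter and Ng (2009), for a Bayesian criterion. Our union bound over scripts follows the one over profiles in Zhang et al. (2024). Freezing one index is the leave-one-out device of Agarwal et al. (2020) and Li et al. (2020).

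We know of no earlier use of random renewals for this purpose. The order in which batches are discarded replaces the order of the layers (Step 2 of Lemma 5). The randomness of the renewals makes the error at the time of discarding representative of the error at all times (Step 4).

## 4. Lower bound

In this section, we show that the trade-off in (2) cannot be improved beyond logarithms. Fix $S\ge1$, a number $A\ge2$ of actions per state, $H\ge1+\log_2S$ and $n\ge1$, and let $D=SA$. For a given strategy and $a\in(0,\infty]$, let $W(a)$ be the supremum of $R_n/\mu_*$ over the MDPs of this size that have $\mu_*>0$ and an optimal policy of form factor at least $a$.

**Theorem 8 (Lower bound)** *Every strategy satisfies, for all $a\in(0,\infty)$,*

$$W(\infty)\ge\frac{\min\{n,D\}}8\qquad\text{and}\qquad W(a)\ge\min\Big\{\frac n{16},\ \frac{nD}{256\,a\,W(\infty)}\Big\}.$$

*In particular, $W(a)\ge\frac1{32}\min\{n,\ \sqrt{Dn/a}+D\}$.*

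**Proof** Arrange the states in a binary tree of depth at most $\log_2S$ rooted at $s_0$, using $S-1$ pairs as deterministic edges with zero reward. The other $K=D-S+1$ pairs end the episode. This is a $K$-armed bandit with $K-1\ge D/2$.

Let $n'=\min\{n,\lfloor K/2\rfloor\}$. If all rewards are zero, some arm is left untried during the first $n'$ episodes with probability at least $1/2$. Give this arm the constant reward $1$. The regret is then at least $n'/2\ge\min\{n,D\}/8$.

For the second bound, let $w=W(\infty)$ and $\Delta=\min\{1/2,\ D/(32aw)\}$. Let arm $1$ pay the constant $1-\Delta/2$. Let the other arms follow the Gamma law with form parameter $a$ and mean $1-\Delta$. The regret is at most $w$, so some arm $i\ne1$ has an expected number of pulls

$$n_i\le\frac{2w}{\Delta(K-1)}\le\frac{4w}{\Delta D}.$$

If $n_i>n/2$, then $W(a)\ge w\ge n\Delta/4$. Otherwise, raise the mean of arm $i$ to $1$, keeping its form parameter. The Kullback-Leibler divergence between the laws of the two histories is

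$$n_i\,a\big(-\Delta-\ln(1-\Delta)\big)\le n_ia\Delta^2\le1/8.$$

By Pinsker's inequality, arm $i$ is now pulled at most $3n/4$ times on average. The regret is thus at least $n\Delta/8$. In both cases $W(a)\ge n\Delta/8$, which is the second bound. The last claim follows from the first two and $W(\infty)\le W(a)$. ■

The argument is a standard change of measure, close to the one used by Hadiji and Stoltz (2023) for an unknown range. It shows that prior knowledge of the form factor is needed. For fixed $D$ and finite $a$, a strategy with polylogarithmic $W(\infty)$ has $W(a)$ linear in $n$ up to logarithms.

It also shows that the family MUCVI($\lambda$) contains every possible compromise. Given any strategy and $n\ge D$, take $\delta=1/n$ and $\lambda=D/(64W(\infty))\le1/8$. By Theorem 1, Theorem 8 and the trivial bound $R_n\le n\mu_*$, the worst-case relative regret of MUCVI($\lambda$) is $O(\ell^2W(a))$ for all $a$ simultaneously.

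## 5. Discussion

Table 1 compares our bounds with the closest earlier ones, omitting logarithms. In the finite-horizon rows, $S$ counts the states at one stage. The quantity $v$ is a variance maximized over all policies.

| | Episodes | Assumption | Regret |
|---|---|---|---|
| Zhang et al. (2024) | horizon $H$, $D=SAH$ | all returns in $[0,b]$ | $\sqrt{vDn}+bD$ |
| Zhang et al. (2021) | horizon $H$, same dynamics at all stages | all returns in $[0,b]$ | $b\sqrt{SAn}+bS^2A$ |
| Tarbouriech et al. (2021) | terminal state | costs in $[0,1]$, optimal values at most $b$, $b\ge1$ | $b\sqrt{SAn}+bS^2A$ |
| Theorem 1 | terminal state | rewards $\ge0$, optimal form factor $\ge a_0$ | $\mu_*\sqrt{Dn/a_0}+\mu_*D$ |
| Theorem 6 | terminal state | rewards $\ge0$, optimal second moment $\le b^2$ | $b\sqrt{Dn}$ |

Table 1: Comparison of regret bounds.

Relative to Zhang et al. (2024), Theorem 1 replaces the largest variance by a bound on that of one optimal policy, and the range $b$ by the value $\mu_*$. For instance, if the optimal return is known to be deterministic, the regret is $O(\mu_*D\ell^2)$, however noisy and however close to optimal the other policies are. Their algorithm needs no information on variances, whereas ours needs $a_0$. By Theorem 8, no strategy has our guarantee for all $a_0$ at once.

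Theorem 6 is of interest even for rewards in $[0,1]$. With a finite horizon, it gives $O(\ell\sqrt{SAH^3n})$ for every $n$, and so recovers the minimax rate of Zhang et al. (2024). With termination probability $1-\gamma$, it gives $O(\ell\sqrt{SAn}/(1-\gamma))$ for every $n$. To our knowledge, earlier optimal rates for discounted problems require a burn-in that is superlinear in $S$ or a high power of $1/(1-\gamma)$ (see Ji and Li, 2023, who use a different notion of regret). For $\epsilon<1$, the exponents are those of heavy-tailed bandits (Bubeck et al., 2013), with a moment assumption on one policy only.

Our bounds are worst-case, so they complement the logarithmic, gap-dependent bound of Geist (2015). Also, a fixed-horizon problem whose dynamics are the same at all stages is covered only with $D=SAH$. In that setting we do not improve the dependence on $H$ obtained by Zhang et al. (2021) and Zhou et al. (2026).

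## 6. Conclusion

For finite MDPs with nonnegative rewards and a known bound on the expected episode length, a lower bound on the form factor of the optimal return determines the minimax relative regret up to logarithms. A scale-invariant strategy with multiplicative indexes attains this regret, with no assumption on the tails of the other policies beyond finite means.

Two questions remain. The first is whether the logarithmic dependence on $H$ can be removed. The second is whether random renewals can control overfitting under function approximation, where a batch no longer acts on the value function through a single number.
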